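# Capacity Functions of Relay Channels with Strictly Causal State: An Approximate Characterization in the Link Capacities and the Depth of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay channel is considered in which only the relay observes the state, strictly causally, and the source and relay confer over two links of finite capacity. For the best scheme of Li, Simeone and Yener, a fixed conferencing budget should be spent entirely on the source-to-relay link. Here the capacity itself is studied, as a function of the two link capacities and of the depth of interaction between the encoders. First, four elementary necessary conditions are identified. Every finite chain of continuous functions that satisfies them is shown to be approximated arbitrarily well by a finite-alphabet channel, for relay-to-source capacities up to any prescribed bound. The alphabets grow with the accuracy. Next, it is deduced that each link can be nearly useless alone while two arbitrarily small links together support an arbitrarily large rate, and that any prescribed depth can be needed for this gain. Any division of a fixed budget can also be far better than divisions away from it. Finally, the existing scheme is shown to be optimal at all link capacities when the state is determined by the inputs and the output.

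## I. Introduction

Outdated knowledge of an i.i.d. state does not increase the capacity of a point-to-point channel, but it can help when there are several encoders [2]. Li, Simeone and Yener [1] studied this effect in a relay channel where only the relay learns the state. The source can share message bits over a link of capacity $C_{SR}$, and the relay can share state information over a link of capacity $C_{RS}$. Their better scheme, called scheme 2, achieves capacity in several special cases. For that scheme, a bit on the source-to-relay link is worth at most one bit of rate, and a bit on the other link is never worth more [1, Prop. 8]. This resembles Willems's multiple access channel (MAC), where the sum-rate gain is at most the total link capacity and one round of conferencing suffices [3].

In related work, Permuter, Shamai and Somekh-Baruch [4] treated message and state cooperation with an informed decoder. Zaidi and Shamai [5] gave inner and outer bounds for strictly causal state at one or both encoders, and found the capacity for classes in which the state can be recovered from the inputs and output. Gains much larger than the cooperation rate are known when an additional node, the cooperation facilitator, is present [6]–[8]. The number of rounds is known to matter in interference networks [9] and in source coding for function computation [10].

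This work asks which of the properties of scheme 2 belong to the capacity. We let $C_d(C_{SR},C_{RS})$ be the capacity under a limit $d$ on the depth of interaction. The schemes of [1] and their multi-letter extensions have depth one. Proposition 3 determines, up to an arbitrarily small error and for $C_{RS}$ below any prescribed bound, all finite chains $C_0\le C_1\le\cdots$ of continuous functions that can occur. For unrestricted codes, Corollary 1 removes the bound on $C_{RS}$. The only constraints are concavity, monotonicity, saturation, and identities and one inequality on the axes. We are not aware of an earlier characterization of this kind for this model.

The main task is a converse that holds for all codes, including codes in which the source learns the whole past state. Several ingredients are borrowed:

- A state component selected by the input appears in [5, Example 2].
- A random construction on large alphabets is used for a cooperation problem in [6].
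- Our chain of pointers follows pointer chasing [11] and alternating extraction [12].
- Lemma 1 is a probabilistic construction in the manner of randomness conductors [13].
- The partition in Appendix B is the density-restoring partition of [14].

Section II gives the model. Section III constructs the channels and bounds their capacities. Section IV contains the characterization and the capacity results, and Section V treats a fixed total conferencing capacity. Section VI concludes.

Logarithms are to base 2, $H_b$ is the binary entropy function, and $x^+=\max\{x,0\}$. We write $a=C_{SR}$ and $b=C_{RS}$.

## II. System Model

We use the model of [1, Def. 1]. The channel $p(y|s,x,x_R)$ is memoryless, all alphabets are finite, and the states are i.i.d. and independent of the uniform message $W$. At time $i\le N$:

- the source sends a link symbol $T_{SR,i}(W,T_{RS}^{i-1})$ and the input $X_i(W,T_{RS}^i)$;
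- the relay sends a link symbol $T_{RS,i}(S^{i-1},T_{SR}^{i-1})$ and the input $X_{R,i}(S^{i-1},T_{SR}^i)$.

The link alphabets may vary with $i$. Their log-cardinalities sum to at most $Na$ and $Nb$, respectively. The destination decodes from $Y^N$. The capacity under vanishing average error probability is denoted by $C(a,b)$.

**Definition 1.** A code has *depth* $d$ if its link symbols can be split into components, grouped into possibly empty layers
$$A_0,\ B_1,\ A_1,\ \dots,\ B_d,\ A_d,$$
with the following property. Layer $A_t$ is sent by the source and is a function of $(W,B_1,\dots,B_t)$. Layer $B_t$ is sent by the relay and is a function of $(S^N,A_0,\dots,A_{t-1})$. The capacity with codes of depth $d$ is denoted by $C_d(a,b)$.

A layer may be spread over the whole transmission, so depth does not limit the number of blocks in a block Markov code. At depth zero the relay-to-source link is unused. The schemes of [1] use only $A_0$ and $B_1$.

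We need two results of [1]. First, by [1, Prop. 2], scheme 2 achieves
$$R_2(a,b)=\max\min\left\{\begin{array}{l}I(X;Y|X_R,V,U)+a,\\ I(X,X_R,V,U;Y)-I(V;S|X_R,U),\\ I(X,X_R,V;Y|U)-I(V;S|X_R,U)+a+b\end{array}\right\},\tag{1}$$
where the maximum is over $p(s)p(u)p(x|u)p(x_R|u)p(v|s,x_R,u)$. This formula gives
$$R_2(a,b)\le R_2(0,b)+a,\qquad R_2(a,b)\le R_2(a+b,0).\tag{2}$$
Second, let $C^*=\max_{p(x,x_R)}I(X,X_R;Y)$. By [1, Props. 4 and 6], $C\le C^*$, and $C^*$ is achieved without the relay-to-source link when $a\ge C^*$.

## III. Achievable Rates and Upper Bound for a Family of Channels

### A. The Channels

Fix $r\ge1$ and a finite list of *modes* $(a_k,b_k,\rho_k,d_k)$, $k=1,\dots,\kappa$, with $0\le a_k\le\rho_k$. Mode $k$ is meant to give rate $\rho_k$ with links $(a_k,b_k)$ at depth $d_k$. Each mode is of one of two kinds:

- *plain*: $d_k=0$ and $b_k=0$;
- *interactive*: $1\le d_k\le r$ and $b_k>0$, with $a_k>0$ if $d_k\ge2$.

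Let $m$ be a large integer, and put $\sigma=\lceil m^{1/3}\rceil$ and $\lambda=\lceil m^{2/3}\rceil$. The construction uses hash functions $h(z,s)=j$, whose arguments we call the *payload* and the *seed* and whose value we call the *pointer*.

**Lemma 1.** Fix $c$. For all large $m$, and all lengths $\ell,q\le cm$ and $\sigma\le p\le cm$, there is a map $h:\{0,1\}^\ell\times\{0,1\}^q\to\{0,1\}^p$ with the following properties.

(a) Every fiber $\{z:h(z,s)=j\}$ has at most $m^2\max\{1,2^{\ell-p}\}$ elements.

(b) For every distribution $\mu$ on payloads there is a set $\mathrm{Exc}(\mu)$ of at most $m^6$ *exceptional* seeds such that the following holds for every other seed $s$. Let $Z\sim\mu$, let $J=h(Z,s)$, and let $\nu$ be the law of $J$. With probability at least $1-1/m$,
$$\nu(J)\le2^{\sigma/2-p}\ \ (\textit{spread})\qquad\text{or}\qquad\mu(Z)\ge m^{-4}\nu(J)\ \ (\textit{revealed}).$$

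*Proof:* See Appendix A. ∎

In the revealed case, $Z$ belongs to a set of at most $m^4$ payloads determined by $(\mu,s,J)$.

Mode $k$ has payloads of $\ell_k$ bits, where $\ell_k=\lceil(\rho_k-a_k)m\rceil$ for a plain mode and $\ell_k=\lceil\rho_km\rceil$ for an interactive mode. It has $d_k$ *steps*, each with a map $h_{k,t}$ from Lemma 1. In steps $t<d_k$, seeds and pointers have $\sigma$ bits. In step $d_k$, seeds have $\lceil b_km\rceil$ bits and pointers have $\lceil a_km\rceil+\lambda$ bits. The pointer of step $0$ is the empty string.

*State.* With probability $1-1/m$ the state is a fixed symbol $\perp$. Otherwise the channel use is *active*, and the state consists of the following tables for every $k$, with all entries independent and uniform:

- *seed tables* $F_{k,t}$, $1\le t\le d_k$, which map pointers of step $t-1$ to seeds of step $t$;
- a *pad table* $G_k$, which maps pointers of step $d_k$ to $\ell_k$-bit strings.

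*Inputs.* The source input is $X=(K,Z,Q)$, consisting of a mode, a payload for that mode, and a *selector* $Q\in\{0,1\}^\lambda$. The relay input $X_R$ is a table that assigns a $\lceil\rho_km\rceil$-bit word to each pair of a mode $k$ and a selector.

*Output.* If $S=\perp$, then $Y=\perp$. Otherwise let $J_0$ be empty, let
$$D_t=F_{K,t}(J_{t-1}),\qquad J_t=h_{K,t}(Z,D_t),\qquad t=1,\dots,d_K,$$
and set
$$Y=\big(K,\ Z\oplus G_K(J_{d_K}),\ X_R(K,Q)\big).\tag{3}$$

Thus the payload is hidden by a pad. The relay knows every pad but can forward only one per active use. Which pad is needed depends on both the payload and the state.

### B. Achievable Rates

**Proposition 1.** For the channel (3) and each mode $k$, we have $C_{d_k}(a_k,b_k)\ge\rho_k-o(1)$ as $m\to\infty$.

*Proof:* For a plain mode, use (1) with $b=0$, constant $U$, $K=k$ and a fixed selector. Let $Z$ and the selected relay word be uniform. Let $V$ be $\perp$ or the single entry of $G_k$, according to the state. The first term of (1) is $\ell_k/m+a_k\ge\rho_k$. The second is $\lceil\rho_km\rceil/m\ge\rho_k$, and the third is no smaller.

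For an interactive mode, transmit $L$ blocks of $L$ uses, with $2r$ idle uses after each block. Call the uses in the same position of all blocks a *lane*. In each lane, both encoders repeat their inputs until a use is active.

After each block, the relay reports the active lanes and their seeds $D_1$. The source returns the pointers $J_1$, the relay returns the seeds $D_2$, and so on. In step $d_k$ the source returns only the first $\lceil a_km\rceil$ bits of the pointer. This exchange has depth $d_k$.

In each lane that was active, the source then moves to a new payload and uses the remaining $\lambda$ pointer bits as its selector. The relay loads its input with the $2^\lambda$ pads consistent with the pointer bits it received. The next active use of the lane therefore delivers the pad of the previous payload, and the destination recovers that payload.

Fix a small $\eta>0$. By the Chernoff and union bounds, with probability tending to one as $L\to\infty$, every lane has at least $L(1/m-\eta)$ active uses and every block has at most $L(1/m+\eta)$. Size the lane messages and the link symbols accordingly. As $\eta\to0$, the rate tends to $\ell_k/m\ge\rho_k$ and the link rates tend to
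$$\frac{\lceil a_km\rceil+(d_k-1)\sigma}{m},\qquad H_b(1/m)+\frac{\lceil b_km\rceil+(d_k-1)\sigma}{m}.$$
These are at most $(1+o(1))a_k$ and $(1+o(1))b_k$. In particular, the first is zero when $a_k=0$. Staying idle for an $o(1)$ fraction of the time meets the link constraints. ∎

### C. An Upper Bound

Define
$$g_d(a,b)=\max\ \min\Big\{a+\sum_k\theta_k(\rho_k-a_k),\ \sum_k\phi_k\rho_k\Big\},\tag{4}$$
where the maximum is over $0\le\theta_k\le\phi_k$ with $\sum_k\phi_k\le1$ and
$$\sum_{k:\,d_k\ge1}\theta_ka_k\le a,\qquad\sum_k\theta_kb_k\le b,\qquad\theta_k=0\ \text{ if }d_k>d.\tag{5}$$

**Proposition 2.** For the channel (3), as $m\to\infty$:

1. $C(a,b)\le g_r(a,b)+o(1)$, uniformly in $a,b\ge0$.
2. For each fixed $\bar b$ and each $d\le r$, $C_d(a,b)\le g_d(a,b)+o(1)$, uniformly in $a\ge0$ and $0\le b\le\bar b$.

*Sketch of Proof:* Here $\phi_k$ is the fraction of active uses spent in mode $k$. The fraction $\theta_k$ counts the uses in which the relay knows the final pointer but cannot guess the payload. Only these uses add rate beyond $a$. Each of them forces a seed across one link and a pointer across the other, and requires depth $d_k$. The full proof is in Appendix B. ∎

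**Remark 1.** The bound $\bar b$ in part 2 is necessary. If $b\ge\log|\mathcal S|$, the relay can forward every state, and depth one simulates every code.

## IV. Capacity Results

### A. The Possible Capacity Functions

**Definition 2.** Let $r\ge1$. A chain $(f_0,\dots,f_r)$ of functions $[0,\infty)^2\to[0,\infty)$ is *admissible* if:

- (A1) each $f_d$ is concave and nondecreasing in both arguments, and $f_0\le\dots\le f_r$;
- (A2) there is $f^*<\infty$ such that every $f_d\le f^*$, with equality when $a\ge f^*$;
- (A3) $f_d(a,0)=f_0(a,b)\le f_0(0,0)+a$ for all $d,a,b$;
- (A4) $f_d(0,b)=f_1(0,b)$ for all $d\ge1$ and all $b$.

**Proposition 3.**

1. For every channel, the chains $(C_0,\dots,C_r)$ and $(C_0,\dots,C_{r-1},C)$ are admissible.
2. Let $(f_0,\dots,f_r)$ be admissible, let $\epsilon>0$ and $\bar b<\infty$, and let $\mathcal P$ be a finite subset of the strip $[0,\infty)\times[0,\bar b]$. There is a finite-alphabet channel, with $Y$ a function of $(X,X_R,S)$, such that for all $d\le r$,
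$$C_d\ge f_d-\epsilon\ \text{ on }\mathcal P,\qquad C_d\le f_d+\epsilon\ \text{ on the strip},\qquad C\le f_r+\epsilon\ \text{ on }[0,\infty)^2.$$
If the $f_d$ are continuous, $\mathcal P$ can be replaced by the whole strip.

*Proof:* *Part 1.* Concatenating codes preserves depth, which gives concavity. Monotonicity is clear. Condition (A2) holds with $f^*=C^*$. Every code has depth zero if $b=0$ and depth one if $a=0$. This gives (A4) and the equality in (A3).

For the inequality in (A3), take a code with $b=0$, rate $R$ and error probability $P_e$. Group the messages by the value of $T_{SR}^N$. Groups with fewer than $2^{N(R-a)-1}$ messages hold at most half of all messages. Hence some larger group has error probability at most $2P_e$. Restricted to that group, the code needs no link, so $C(0,0)\ge R-a$.

*Part 2.* The case $f^*=0$ is trivial. Otherwise (A1) and (A2) give
$$f_d(t,b)\ge t\qquad(0\le t\le f^*).\tag{6}$$
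For each $(a,b)\in\mathcal P$ and $d\le r$, put $a'=\min\{a,f^*\}$ and $\rho=f_d(a,b)\ge a'$. Introduce the mode

- $(a',0,\rho,0)$ if $b=0$ or $d=0$;
- $(0,b,\rho,1)$ if $b>0$, $d\ge1$ and $a=0$;
- $(a',b,\rho,d)$ otherwise.

By (A2)–(A4), every mode satisfies $\rho_k=f_{d_k}(a_k,b_k)$. Proposition 1 and monotonicity give the lower bounds for large $m$. By Proposition 2, it remains to show that $g_d\le f_d$.

Take a feasible $(\theta,\phi)$ in (4). We exhibit a convex combination of points at which $f_d$ is large enough.

- For an interactive mode, put weight $\theta_k$ on $(a_k,b_k)$. If $\theta_k>0$, then $d_k\le d$, so $f_d\ge\rho_k$ at this point.
- For a plain mode, put weight $\theta_k$ on a point $(t,0)$ with $0\le t\le a_k$. By concavity and (A3), $f_d(\cdot,0)$ has slope at most one, so $f_d(t,0)\ge\rho_k-a_k+t$.
- For every mode, put weight $\phi_k-\theta_k$ on a point $(t,0)$ with $0\le t\le\rho_k$. There $f_d\ge t$ by (6).

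Put any remaining weight on the origin. When all the parameters $t$ are zero, the average point is at most $(a,b)$ by (5). Increase them until the first coordinate of the average reaches $a$ or they all reach their limits. Each unit added to that coordinate adds one unit to the average of the lower bounds. This average therefore ends at the minimum in (4). By (A1) it is at most $f_d(a,b)$.

Finally, suppose that the $f_d$ are continuous. Apply the result, with $\epsilon/2$, to a fine grid in $[0,f^*]\times[0,\bar b]$ that includes points on the axes. Monotonicity and (A2) extend the lower bounds to the strip. ∎

**Corollary 1.** A uniformly continuous function $f:[0,\infty)^2\to[0,\infty)$ is a uniform limit of capacity functions $C$ if and only if:

1. $f$ is concave and nondecreasing;
2. $f^*=\sup f$ is finite, and $f(a,b)=f^*$ for $a\ge f^*$;
3. $f(a,0)\le f(0,0)+a$.

*Proof:* The conditions hold for capacity functions and pass to continuous uniform limits. Conversely, take $r=1$, $f_1=f$ and $f_0(a,b)=f(a,0)$. The functions $f(\cdot,b)$ are equicontinuous on $[0,f^*]$ and increase with $b$, so they converge uniformly as $b\to\infty$. Choose $\bar b$ with $f(a,b)\le f(a,\bar b)+\epsilon$ for all $a,b$. Proposition 3 and monotonicity give $f-2\epsilon\le C\le f+\epsilon$ everywhere. ∎

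### B. Joint Cooperation and Depth

**Corollary 2.** For every $r\ge1$, $\epsilon>0$, $\rho>0$ and $\bar b<\infty$, there is a finite-alphabet channel with
$$C_r(\epsilon,\epsilon)\ge\rho$$
such that, for all $a,b\ge0$,
$$C(0,b)\le\epsilon,\qquad C(a,0)\le a+\epsilon,\qquad R_2(a,b)\le a+\epsilon,$$
and, for all $a\ge0$ and $b\le\bar b$,
$$C_{r-1}(a,b)\le a+\epsilon.$$

*Proof:* We may assume $\bar b\ge\epsilon$. Put $f^*=\rho+\epsilon$, let $f_d=\min\{f^*,a\}$ for $d<r$, and let
$$f_r=\min\{f^*,\ a+(f^*/\epsilon)\min(a,b)\}.$$
This chain is admissible, so Proposition 3 applies. The bound on $R_2$ follows from (2). ∎

**Remark 2.** On this channel, giving the source the entire past state yields almost nothing. Adding a source-to-relay link of capacity $\epsilon$ then raises the capacity to at least $\rho$. With $r=2$, the corollary also rules out every multi-letter extension of the schemes of [1] when $b\le\bar b$. More generally, no fixed depth achieves a fixed positive fraction of capacity on all channels.

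### C. Channels with a Recoverable State

The capacity results in [1, Props. 5 and 7] assume that $Y$ is a function of $(X,X_R,S)$ and that $S$ is a function of $(X,X_R,Y)$. Proposition 3 shows that the first assumption alone does not restrict the approximate shape of the capacity function. The second assumption alone makes scheme 2 optimal. The following statement extends the related results of [1] and [5] to all link capacities.

**Proposition 4.** Let $\Delta=\max_{x,x_R}H(S|Y,X=x,X_R=x_R)$, and let
$$\bar R(a,b)=\max\min\{I(X;Y|X_R,S,U)+a,\ I(X,X_R;Y),\ I(X,X_R;Y|U)+a+b\},$$
where the maximum is over $p(s)p(u)p(x|u)p(x_R|u)$. Then $\bar R-\Delta\le R_2\le C\le\bar R$. In particular, $C=R_2$ for all $a,b$ when $\Delta=0$.

*Proof:* Set $V=S$ in (1). The first term agrees with that of $\bar R$. The other two are smaller by $H(S|X,X_R,Y)\le\Delta$.

For the converse, let $U_i=(T_{SR}^i,T_{RS}^i)$. The triple $(U_i,X_i,X_{R,i})$ is independent of $S_i$. Each value of $U_i$ restricts $(W,S^{i-1})$ to a product set, so $X_i$ and $X_{R,i}$ are independent given $U_i$. Since $(T_{SR}^N,S^N)$ determines $(U_i,X_{R,i})$,
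$$I(W;Y^N)\le I(W;T_{SR}^N,Y^N|S^N)\le Na+\sum_iI(X_i;Y_i|X_{R,i},S_i,U_i).$$
Moreover,
$$H(Y^N|W)\ge\sum_iH(Y_i|W,Y^{i-1},S^{i-1})=\sum_iH(Y_i|X_i,X_{R,i}),$$
while $H(Y^N)$ is at most both $\sum_iH(Y_i)$ and $N(a+b)+\sum_iH(Y_i|U_i)$. Apply Fano's inequality and include a uniform time index in $U$. ∎

**Remark 3.** The variable $U$ is absent from [1, Prop. 5], but it matters even for $a=b=0$. Consider the cost-constrained channel of [1, Example 1] with $p=p_r=0.15$ and $p_s=0.1$. Let the encoders take turns, one sending Bernoulli$(0.3)$ symbols while the other sends zeros. Scheme 2 then gives $\min\{H_b(0.3)/2,\ H_b(0.34)-H_b(0.1)\}\approx0.4406$. This exceeds the value $0.4171$ stated there as the capacity.

## V. Cooperation with a Fixed Total Conferencing Capacity

Now let $a+b=c>0$. By (2), scheme 2 does best at $a=c$. Proposition 4 shows that this allocation is optimal for the capacity when the state is recoverable.

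For a general channel with $c\le C^*$, Proposition 3 shows that $\psi(a)=C(a,c-a)$ is concave and satisfies $c\le\psi(c)\le c+\psi(0)$. These conditions also suffice.

**Corollary 3.** Let $\psi:[0,c]\to[0,\infty)$ be continuous and concave, with $c\le\psi(c)\le c+\psi(0)$. For every $\epsilon>0$ there is a finite-alphabet channel such that, for all $a\in[0,c]$,
$$|C(a,c-a)-\psi(a)|\le\epsilon,\qquad R_2(a,c-a)\le\psi(c)+\epsilon.$$

*Proof:* By interpolation we may take $\psi$ piecewise linear. Let $\gamma=\psi(c)-c$. The concave function $\psi(a)-a-\gamma$ is nonnegative at $0$ and vanishes at $c$. It is therefore a minimum of finitely many functions $\alpha_ja+\beta_j(c-a)$ with $\alpha_j,\beta_j\ge0$, and one of them has $\alpha_j=0$. The function
$$f(a,b)=\min\Big\{\max\psi,\ \gamma+a+\min_j(\alpha_ja+\beta_jb)\Big\}$$
satisfies the conditions of Corollary 1 and equals $\psi$ on the segment. The bound on $R_2$ follows from (2). ∎

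**Remark 4.** Take $\psi(c)=c$ and give $\psi$ a high, sharp peak at any chosen $a_0\in[0,c)$. The optimal allocation is then arbitrarily close to $a_0$, and its gain over message cooperation alone is arbitrarily large.

## VI. Conclusion

We have characterized, up to approximation, how the capacity can depend on the two conferencing links and, for bounded relay-to-source capacity, on the depth of interaction. The ordering of message and state cooperation found for scheme 2 holds for the capacity when the state is recoverable, but not in general. Our channels have large alphabets that grow with the accuracy. The results do not determine which trade-offs occur for small fixed alphabets or for the Gaussian model of [1].

## Appendix A: Proof of Lemma 1

Choose the values of $h$ independently and uniformly. A sum of independent indicators with total mean at most $\xi$ reaches $t$ with probability at most $(e\xi/t)^t$. Hence (a) fails with probability at most $2^{q+p}(e/m^2)^{m^2}$, which tends to zero.

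For (b), consider a *configuration* consisting of:

- an integer $u\ge m^4$ and a set $\mathcal U$ of at most $u$ payloads;
- $m^4$ distinct seeds;
- for each of these seeds $s$, a list $\mathcal L_s$ of at most $\min\{u/m^4,\,2^{p-\sigma/2}\}$ pointers.

For each $u$ there are $2^{O(um)}$ configurations. Call a pair $(z,s)$ a *hit* if $z\in\mathcal U$ and $h(z,s)\in\mathcal L_s$. A given configuration has at least $um$ hits with probability at most $(em^32^{-\sigma/2})^{um}$. Since $\sigma/\log m\to\infty$, the union bound over all $u$ and all configurations tends to zero. Fix an $h$ that satisfies (a) and for which every configuration has fewer than $um$ hits.

Given $\mu$, let $\nu_s$ be the law of $h(Z,s)$. For $u=2,4,\dots,2^{\ell+m}$, define
$$\mathcal U_u=\{z:1/u<\mu(z)\le2/u\},\qquad\mathcal L_{u,s}=\{j:\nu_s(j)>\max(m^4/u,\ 2^{\sigma/2-p})\}.$$
These sets obey the size limits above, and $\mathcal L_{u,s}$ is empty when $u<m^4$. Call $s$ exceptional if, for some $u$, at least $u/m^3$ elements of $\mathcal U_u$ are mapped into $\mathcal L_{u,s}$. Each $u$ contributes fewer than $m^4$ such seeds, so there are at most $(\ell+m)m^4\le m^6$ in all.

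A payload in $\mathcal U_u$ that is neither spread nor revealed is mapped into $\mathcal L_{u,s}$. Payloads outside all the $\mathcal U_u$ have total mass at most $2^{-m}$. For a seed that is not exceptional, the failure probability is therefore at most $2^{-m}+2(\ell+m)/m^3\le1/m$. ∎

## Appendix B: Proof of Proposition 2

We use two elementary inequalities. First, for distributions $P,P'$ and an event $\mathcal E$ with $P'(\mathcal E)\le\eta<1$, data processing gives
$$P(\mathcal E)\log(1/\eta)\le D(P\|P')+1.\tag{7}$$
Second, let $G$ be a table of independent entries, with $G(v)$ uniform on $\mathcal G_v$, and let $E$ be any random variable. Put $\iota(v)=\log\big(|\mathcal G_v|\,p_{G(v)|E}(G(v)|E)\big)$. Then
$$\sum_v\mathbb E\,(\iota(v)-2)^+\le I(G;E).\tag{8}$$
Indeed, $x(\log x-2)^+\le x\log x-(x-1)\log e$ for $x\ge0$. Applied to the likelihood ratio, this bounds the $v$th term by $I(G(v);E)$. Independence of the entries then gives (8).

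### 1) Preliminaries

Consider codes of rate $R$ and length $N\to\infty$ with vanishing error probability. Constants in $O(\cdot)$ depend only on $r$ and the modes. We write $o(1)$ for a term whose limit superior in $N$ is bounded by a quantity that tends to zero as $m\to\infty$. That quantity does not depend on the codes or on $(a,b)$. It depends on $\bar b$ only in step 6.

Some sequence of activity patterns has $n$ active uses, with $nm/N\to1$, and has vanishing conditional error probability. Condition on it and number the active uses $1,\dots,n$. Then $W,S_1,\dots,S_n$ are independent and uniform, and Fano's inequality gives
$$R\le\frac{I(W;Y^n)}{nm}+o(1).$$

Write $X_i=(K_i,Z_i,Q_i)$ and $Y_i=(K_i,\tilde Z_i,M_i)$. Let $D_{i,t}$ and $J_{i,t}$ be the seeds and pointers of use $i$. Let $D_i$ and $J_i$ be those of the last step, which are empty in a plain mode. Let $\Phi_i$ list the seeds and pointers of the earlier steps. Let $G_i$ denote all pad tables of use $i$, and $G_i(J_i)$ the pad that is applied.

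Let $A$ consist of all source-to-relay symbols together with $(K^n,Q^n)$. Let $\Pi$ consist of $A$ and all relay-to-source symbols. The following facts hold.

- $X_i$ is a function of $(W,S^{i-1})$.
- $\Pi$ and $M^n$ are functions of $(A,S^n)$.
- $H(A)\le nm(a+o(1))$ and $H(\Pi|W)\le nm(b+o(1))$.
- $W$ and $S^n$ are independent given $\Pi$.

The last fact holds for the transcript of any deterministic exchange between a holder of $W$ and a holder of $S^n$, because each transcript defines a product set.

### 2) The relay words

Let $n\phi_k$ be the expected number of uses in mode $k$. Given $(W,S^{i-1})$, the string $\tilde Z_i$ is uniform. Hence $I(W;K^n,\tilde Z^n)\le n\log\kappa$. Adding $H(M^n|K^n)$ gives
$$R\le\sum_k\phi_k\rho_k+o(1).\tag{9}$$
If $a\ge\max_k\rho_k$, then $g_d=\max_k\rho_k$ and we are done. Assume $a<\max_k\rho_k$ from now on.

### 3) Open and paid uses

Put $\tau=2^{(r+1)\sigma}$. Fix a value of $(A,S^n)$ and partition the messages consistent with it as follows. Choose an inclusion-maximal set $\mathcal O\subseteq\{1,\dots,n\}$ such that some value of $(J_i)_{i\in\mathcal O}$ is shared by a fraction at least $\tau^{-2|\mathcal O|}$ of the remaining messages. The empty set qualifies, so such a set exists. Those messages form a cell. Remove them and repeat.

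Each step removes a fraction at least $\tau^{-2n}$, so there are at most $1+\tau^{2n}\ln|\mathcal W|$ cells. Let $L$ be the index of the cell containing $W$. Then $H(L)=O(n\sigma)$.

Call $V=(A,L,S^n)$ the *view*. It determines $\Pi$, the set $\mathcal O$ of *open* uses, and $J_i$ for $i\in\mathcal O$. By maximality,
$$\Pr(J_i=j\mid V)\le\tau^{-2}\qquad\text{for all }i\notin\mathcal O\text{ and all }j.\tag{10}$$

Call use $i$ *paid* if it is open and $p_{Z_i|V}(Z_i|V)<1/\tau$. Let $n\theta_k$ be the expected number of paid uses in mode $k$, so that $\theta_k\le\phi_k$.

Suppose that a set $\mathcal L$ of at most $m^4$ payloads is determined by $V$ and the $\sigma$-bit pointers of use $i$. Taking the union over the at most $2^{r\sigma}$ values of those pointers gives
$$\Pr(i\text{ is paid},\ Z_i\in\mathcal L)\le m^42^{r\sigma}/\tau=o(1).\tag{11}$$

### 4) Only paid uses add rate

Let $\Gamma$ consist of $A$, $L$, $\mathcal O$, $M^n$ and all the seed tables, together with the following items for each open use $i$:

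- the pointer $J_i$ and the pad $G_i(J_i)$;
- the list of the at most $\tau$ payloads whose probability given $V$ is at least $1/\tau$.

Then $\Gamma$ is a function of $V$, and $H(\Gamma)=O(nm\tau)$.

Given $\Gamma$, describe the payload of each open use by one flag bit and an index. For an unpaid use, the index is a position in the list. For a paid plain use, it is the payload itself. For a paid interactive use, it consists of the preceding pointer, which fixes $D_i$, and a position in the fiber of Lemma 1(a). Since $\Gamma$ contains the pads of the open uses,
$$H\big((\tilde Z_i)_{i\in\mathcal O}\mid\Gamma\big)\le nm\sum_k\theta_k(\rho_k-a_k)+O(n\sigma).\tag{12}$$

For the other uses, put $E_i=(\Gamma,S^{i-1})$. The pair $(W,E_i)$ determines $K_i$, $Z_i$, $J_i$ and $\tilde Z^{i-1}$. Therefore
$$I\big(W;(\tilde Z_i)_{i\notin\mathcal O}\mid\Gamma\big)\le\sum_i\mathbb E\Big[1\{i\notin\mathcal O\}\log\big(2^{\ell_{K_i}}\,p(G_i(J_i)\mid W,E_i)\big)\Big].$$
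Define $\iota_i(v)$ as in (8) for the table $G_i$ and the variable $E_i$. Split the logarithm into $\iota_i(K_i,J_i)$ and a remainder.

Given $(W,E_i)$, the table entry in question is fixed. The remainder averages to the divergence between the laws of this entry given $(W,E_i)$ and given $E_i$. By data processing it contributes at most $I(W;S_i|E_i)$.

Each $\iota_i(v)$ is a function of $V$. By (10) and (8),
$$\mathbb E\big[1\{i\notin\mathcal O\}\,\iota_i(K_i,J_i)\big]\le2+\tau^{-2}I(G_i;E_i)\le2+\tau^{-2}I(S_i;\Gamma|S^{i-1}).$$
Summing over $i$ and using $H(\Gamma)=O(nm\tau)$, we obtain
$$I\big(W;(\tilde Z_i)_{i\notin\mathcal O}\mid\Gamma\big)\le I(W;S^n|\Gamma)+O(n).\tag{13}$$

Now
$$I(W;\Gamma)+I(W;S^n|\Gamma)=I(W;A,L|S^n)\le H(A)+H(L).$$
Since $Y^n$ is a function of $(\Gamma,\tilde Z^n)$, this inequality, (12) and (13) yield
$$R\le a+\sum_k\theta_k(\rho_k-a_k)+o(1).\tag{14}$$
No bound on $b$ has been used.

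### 5) The cost of paid uses

Let $\Xi$ be either a constant or $\Pi$. In both cases $I(W;S^n|\Xi)=0$. Put $\Theta=(K^n,\mathcal O)$, so that $H(\Theta)=O(n)$ and $I(W;S^n|\Xi,\Theta)\le H(\Theta)$. Let $J'_i$ equal $J_i$ for an open use and be empty otherwise. Define
$$\Omega_i^0=(\Xi,\Theta,J'^{\,i-1},S^{i-1}),\qquad\Omega_i=(\Omega_i^0,\Phi_i),\qquad\delta_i=I(W;S_i|\Omega_i^0).$$

The sequence $J'^{\,i-1}$ is a function of $(\Theta,W,S^{i-1})$. Hence
$$I(W;S_i|\Xi,\Theta,S^{i-1})=I(J'^{\,i-1};S_i|\Xi,\Theta,S^{i-1})+\delta_i.$$
It follows that $\sum_i\delta_i=O(n)$. Expanding $H(J'^{\,n},S^n|\Xi,\Theta)$ in time order also gives
$$\sum_i\big[H(J'_i|\Omega_i^0,S_i)+\delta_i\big]=H(J'^{\,n}|\Xi,\Theta,S^n)+I(W;S^n|\Xi,\Theta)\le H(A|\Xi)+O(n\sigma).\tag{15}$$
The inequality holds because $(A,L,S^n)$ determines $J'^{\,n}$.

Given $\Omega_i^0$, each successive item of $\Phi_i$ is a function of the earlier items and of either $S_i$ or $W$. Conditioning on such an item cannot increase the mutual information between $W$ and $S_i$. Thus
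$$I(Z_i;S_i|\Omega_i)\le\delta_i.\tag{16}$$

For a use in an interactive mode, let $\mu_i$ be the law of $Z_i$ given $\Omega_i$. Let $\nu_i$ be its image under the last hash function with seed $D_i$. We apply the terms exceptional, spread and revealed to $(\mu_i,D_i,Z_i)$.

If $Z_i$ and $S_i$ were independent given $\Omega_i$, the probability that none of the three holds would be at most $1/m$. By (7) and (16), the true probability is at most $(\delta_i+1)/\log m$. By (11), a use is both paid and revealed with probability $o(1)$.

For an interactive mode $k$, let $ne_k$ and $nu_k$ be the expected numbers of its paid uses that are exceptional and spread, respectively. We have shown that
$$\theta_k\le e_k+u_k+o(1).\tag{17}$$

*Spread uses.* Such a use has $\log(1/\nu_i(J_i))\ge a_km+\lambda/2$. By data processing and (16),
$$\mathbb E\big[1\{i\text{ is open and interactive}\}\log(1/\nu_i(J_i))\big]\le H(J'_i|\Omega_i,S_i)+\delta_i.$$
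Therefore (15) gives
$$\sum_{k:\,d_k\ge1}u_k(a_km+\lambda/2)\le\frac{H(A|\Xi)}n+O(\sigma).\tag{18}$$

*Exceptional uses.* The seed $D_i$ is uniform given $(W,S^{i-1},\Phi_i)$. The average divergence of its law given $\Omega_i$ from the uniform law is therefore at most
$$I(D_i;\Xi,\Theta|W,S^{i-1},\Phi_i)\le I(S_i;\Xi,\Theta|W,S^{i-1}).$$
The right side sums to at most $H(\Xi|W)+H(\Theta)$. Apply (7), for each value of $\Omega_i$, to the set $\mathrm{Exc}(\mu_i)$. This gives
$$\sum_{k:\,d_k\ge1}e_k(b_km-6\log m)\le\frac{H(\Xi|W)}n+O(1).\tag{19}$$

Take $\Xi$ constant. Then (19) gives $e_k=o(1)$, and (17) and (18) give
$$\sum_{k:\,d_k\ge1}\theta_ka_k\le a+o(1).\tag{20}$$
Take $\Xi=\Pi$ instead. Then (18) gives $u_k=O(\sigma/\lambda)=o(1)$, and (17) and (19) give
$$\sum_k\theta_kb_k\le b+o(1).\tag{21}$$

### 6) Codes of limited depth

Suppose now that the codes have depth $d$ and that $b\le\bar b$. Fix a mode $k$ with $d_k>d$. We show that $\theta_k=o(1)$.

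The pair $(K^n,Q^n)$ is a function of $(W,B_1,\dots,B_d)$, so we may append it to $A_d$. Regard all later layers as empty. For use $i$ and $1\le t\le d_k$, define
$$\Psi_t=\big(S^{i-1},K_i,\ A_0,B_1,\dots,B_{t-1},A_{t-1},\ (D_{i,s},J_{i,s})_{s<t}\big).$$
For $t<d_k$, put $\Psi_t^+=(\Psi_t,B_t,D_{i,t})$. The seeds and pointers are omitted when $K_i\ne k$, and all events below are intersected with $\{K_i=k\}$.

Each of these variables is the transcript of an exchange, so $W$ and $S^n$ are independent given it. Moreover, $\Psi_t^+$ is a function of $(\Psi_t,S^n)$, and $\Psi_{t+1}$ is a function of $(\Psi_t^+,W)$.

Call step $t$ *fresh* if the realized seed $D_{i,t}$ has, given $\Psi_t$, at most eight times its uniform probability. Step 1 is always fresh, because $\Psi_1$ is a function of $(W,S^{i-1})$.

Fix $t<d_k$ and let $\mu$ be the law of $Z_i$ given $\Psi_t$. It is also the law of $Z_i$ given $(\Psi_t,S^n)$. Apply Lemma 1 to $\mu$ and $h_{k,t}$. If use $i$ is paid, step $t$ is fresh and step $t+1$ is not, then one of four events occurs.

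1. Step $t$ is fresh and its seed is exceptional. This has probability at most $8m^62^{-\sigma}$.
2. The seed is not exceptional, and the payload is neither spread nor revealed. This has probability at most $1/m$.
3. The use is paid and the payload is revealed. This has probability $o(1)$ by (11).
4. The payload is spread and step $t+1$ is not fresh.

To bound the fourth event, define $\iota(j)$ as in (8) for the table $F_{k,t+1}$ of use $i$ and the variable $\Psi_t^+$. The law of $S^n$ given $\Psi_{t+1}$ equals its law given $\Psi_t^+$. So step $t+1$ fails to be fresh exactly when $\iota(J_{i,t})>3$.

Given $(\Psi_t,S^n)$, the function $\iota$ is fixed, and each spread pointer has probability at most $2^{-\sigma/2}$. By (8), the fourth event has probability at most
$$2^{-\sigma/2}I(S_i;\Psi_t^+)\le2^{-\sigma/2}\big[I(S_i;\Pi|W,S^{i-1})+2r\sigma\big].$$
Its average over $i$ is at most $2^{-\sigma/2}m(\bar b+o(1))=o(1)$. Summing over $t<d_k$ shows that the expected number of paid uses in mode $k$ whose last step is not fresh is $n\cdot o(1)$.

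Return to step 5 with $\Xi=\Pi$, and put $\Psi=(S^{i-1},K_i,\Pi,\Phi_i)$. Since $d<d_k$, this agrees with $\Psi_{d_k}$ when $K_i=k$. Also $\Omega_i=(\Psi,\Theta,J'^{\,i-1})$.

If $D_i$ were independent of $\Omega_i$ given $\Psi$, the last step would be fresh and exceptional with probability at most $8m^62^{-b_km}$. The divergence of the true law from that law is
$$I(D_i;\Omega_i|\Psi)\le I(S_i;W,\Theta|\Psi)=I(S_i;\Theta|W,\Psi)\le I(S_i;\Theta|W,\Pi,S^{i-1}).$$
The right side sums to at most $H(\Theta)=O(n)$. By (7), the expected number of uses in mode $k$ whose last step is fresh and exceptional is $O(n/m)$.

Hence $e_k=o(1)$. We already know that $u_k=o(1)$ for $\Xi=\Pi$, so (17) gives $\theta_k=o(1)$.

### 7) Conclusion

The nonzero values of $a_k$ and $b_k$ are fixed constants. By (20), (21) and step 6, lowering each $\theta_k$ by $o(1)$ makes the constraints (5) hold exactly. Then (9) and (14) give $R\le g_d(a,b)+o(1)$, which is part 2.

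For $d=r$ the last constraint in (5) is empty. Step 6 is then unnecessary, and the bound holds for all codes and all $b$. This is part 1. ∎
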